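# Limits of working correlation models in longitudinal quantile regression with unknown error densities

Claude

*Autonomous unpublished manuscript*

**Keywords:** Exchangeable correlation structure; Heteroscedasticity; Kantorovich inequality; Minimax efficiency; Unbiased estimating functions

## Abstract

This paper studies how far the between- and within-subject estimating functions of Fu and Wang (2012) can be improved when the error densities are unknown. Each subject has $n$ measurements, the error signs have exchangeable correlation $\gamma\in(0,1)$, and the densities at the target quantile differ by at most a factor $\kappa$. For every design, an explicit working correlation smaller than $\gamma$ gives an asymptotic covariance within the factor

$$L=1+\frac{(\kappa-1)^2}{4\kappa}\cdot\frac{1+(n-1)\gamma}{1-\gamma}$$

of that obtained with known density weights. If the densities may vary freely among subjects, no estimator has a smaller worst-case factor when $n/(\kappa+1)$ is an integer. Otherwise the possible relative improvement is $O(n^{-2})$ for fixed $\kappa$. We also study the worst-case variance attainable with prespecified estimating functions that are linear in the residual signs. For $p$ independent normal covariates without an intercept, as $p\to\infty$, suitably weighted between- and within-subject functions are optimal among all systems of $o(p^3)$ functions. A system of order $p^3$ does strictly better, but no system of polynomial size matches known density weights. A design with two covariates shows that an unbounded gap also occurs in fixed dimension.

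## 1. Introduction

In a longitudinal study, measurements on one subject tend to fall on the same side of a regression quantile. The independence working model (Chen et al., 2004) ignores this tendency. Jung (1996) derived the optimal weights for the residual signs, and these attain the bound of Chamberlain (1987) for the quantile restriction. They involve both the correlation of the signs and the density of every error at the quantile. The correlation is easy to estimate, whereas the densities are not.

Fu and Wang (2012) split the weighted estimating functions into a between-subject part and a within-subject part, and combined the two with weights that contain no densities. Leng and Zhang (2014) and Cho et al. (2016) combined sets of estimating functions built from basis matrices, following Qu et al. (2000). Lu and Fan (2015) estimated density weights along with the correlation. In a related panel model, Melly and Pons (2025) noted that additional valid moments can increase the variance if they are weighted inefficiently. These comparisons are made at a given error distribution. To our knowledge, it has not been determined how much efficiency can be guaranteed when the densities are unspecified, or how many estimating functions such a guarantee requires.

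We answer these questions when the sign correlation is exchangeable and positive and the ratio of the densities is bounded. The first answer is a bound on the loss relative to Jung's weights that holds for all designs. It comes with a lower bound for all estimators, which matches it exactly under an integrality condition and nearly otherwise. For uncorrelated errors the constant reduces to the classical Kantorovich bound for incorrect weights (Tukey, 1948). The second answer concerns the worst-case variance, in the sense of Huber (1964). For many independent normal covariates and no intercept, the best value is a step function of the exponent of the number of prespecified sign estimating functions. The between- and within-subject functions attain the first step, and the next step requires a number of functions cubic in the dimension.

Two of our tools come from other fields. The weights in Theorem 1 add a multiple of the identity to a covariance matrix, as in worst-case beamforming (Vorobyov et al., 2003), and the proof uses a multiplier as in the S-procedure (Pólik and Terlaky, 2007). Theorem 4 hides the heteroscedasticity along a random direction, a device used by Diakonikolas et al. (2017). Ghorbani et al. (2021) found polynomial steps of a similar kind in the approximation error of random feature models.

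Section 2 describes the model and the estimating functions. Section 3 treats the loss relative to known densities, and Section 4 the number of estimating functions. Section 5 gives numerical values and Section 6 discusses the scope of the results. All proofs are in the Appendix.

## 2. Quantile regression models

Let $y_{ik}=x_{ik}^{\mathrm T}\beta_0+\epsilon_{ik}$ for $k=1,\dots,n$ and $i=1,\dots,N$, where $n\ge2$, $\beta_0\in\mathbb R^p$, and subjects are independent. Write $X_i=(x_{i1},\dots,x_{in})^{\mathrm T}$, and let $S_i(\beta)$ have entries $\tau-I(y_{ik}\le x_{ik}^{\mathrm T}\beta)$, where $0<\tau<1$. Let $R(\rho)=(1-\rho)I_n+\rho1_n1_n^{\mathrm T}$. We assume that, given $X_i$,

$$P(\epsilon_{ik}\le0)=\tau,\qquad \operatorname{cov}\{S_i(\beta_0)\}=\tau(1-\tau)R,\qquad 1\le f_{ik}(0)\le\kappa. \tag{1}$$

Here $R=R(\gamma)$ with $0<\gamma<1$, $f_{ik}$ is the density of $\epsilon_{ik}$, and $\kappa>1$. The lower limit 1 only fixes the unit of the response. The exchangeable working model is thus correct, and any loss is due to the densities.

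Let $\Lambda_i=\operatorname{diag}\{f_{ik}(0)\}$, $P_b=1_n1_n^{\mathrm T}/n$ and $P_w=I_n-P_b$. Then $R=\lambda_wP_w+\lambda_bP_b$, where

$$\lambda_w=1-\gamma,\qquad\lambda_b=1+(n-1)\gamma.$$

Put $\lambda=\lambda_b/\lambda_w$. For functions of $(X_i,\Lambda_i)$ we drop the index $i$ and let $E$ denote the expectation in a random design or the average over subjects in a fixed design. The matrix $E(X^{\mathrm T}X)$ is assumed finite and positive definite.

### 2.1. Systems of estimating functions

A *system of size $d$* is an $n\times d$ matrix function $A(X)$ with square-integrable, linearly independent columns. It defines the unbiased estimating functions $\sum_iA(X_i)^{\mathrm T}S_i(\beta)$, and its information matrix is

$$\mathcal I_A=D_A^{\mathrm T}M_A^{-1}D_A,\qquad D_A=E(A^{\mathrm T}\Lambda X),\qquad M_A=E(A^{\mathrm T}RA). \tag{2}$$

Under the usual regularity conditions, $\tau(1-\tau)\mathcal I_A^{-1}/N$ is the asymptotic covariance of a consistent solution of the optimally combined equations (Hansen, 1982; Pakes and Pollard, 1989). For $d=p$ this is the sandwich formula. Theorem 2 concerns arbitrary estimators, and all our other results are statements about the matrix (2).

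A system is *prespecified* if it does not depend on $\Lambda$. It may depend on $\gamma$, $\kappa$ and the distribution of $X$. Jung's choice $A=R^{-1}\Lambda X$ is not prespecified. It gives the largest value of (2),

$$\mathcal I_*=E(X^{\mathrm T}\Lambda R^{-1}\Lambda X).$$

### 2.2. The between- and within-subject estimating functions

A working correlation $\rho\in[0,1)$ corresponds to $A_\rho=R(\rho)^{-1}X$, and $A_0$ is the independence working model. Fu and Wang (2012) use the system $(P_wX/\lambda_w,\;P_bX/\lambda_b)$ and combine its functions with the weights that would be optimal if $\Lambda=I_n$. Under (1), $M_A$ is block diagonal for this system, and its blocks equal the two blocks of $E(A^{\mathrm T}X)$. Their combination is therefore the sum of the two parts, which is $A_\gamma$.

We call the same system, combined with the true derivative $D_A$, the *derivative-weighted combination*. Redundant columns are discarded. Its span contains the columns of every $A_\rho$, so its information is at least $\mathcal I_{A_\rho}$ for all $\rho$.

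## 3. Efficiency relative to known densities

Define

$$K=\frac{(\kappa-1)^2}{4\kappa},\qquad L=1+K\lambda,\qquad \rho^*=\frac{\gamma}{1+K\lambda_b}.$$

**Theorem 1.** *Under (1), for every design and all densities,*

$$\mathcal I_{A_{\rho^*}}\succeq L^{-1}\mathcal I_*.$$

*More generally, if the subjects have sign correlation matrices $R_i$ of any sizes with eigenvalues in $[\lambda_w,\lambda_b]$, the same inequality holds for $A_i=(R_i+K\lambda_bI)^{-1}X_i$.*

The true correlation need not satisfy any such bound. Suppose that $n$ is even and

$$\sqrt\lambda\ge\frac{\sqrt\kappa+1}{\sqrt\kappa-1}, \tag{3}$$

and choose $\kappa'\in(1,\kappa]$ that gives equality in (3). Take $p=1$. For each subject, let half of the measurements have covariate $\sqrt{\kappa'}$ and density 1, and let the others have covariate 1 and density $\kappa'$. Then

$$D_{A_\gamma}=\frac{n\sqrt{\kappa'}}4\left\{\frac{(\sqrt{\kappa'}+1)^2}{\lambda_b}-\frac{(\sqrt{\kappa'}-1)^2}{\lambda_w}\right\}=0.$$

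This reflects the fact that the symmetrized product of two positive definite matrices need not be positive definite (Strang, 1962).

For the lower bound, consider the model $y_{ik}=\beta+\epsilon_{ik}$. Let $\mathcal P(C)$ be the set of distributions of $(\epsilon_{i1},\dots,\epsilon_{in})$ that satisfy (1) and whose marginal densities and their first derivatives are bounded by $C$. As in Fu and Wang (2012), each subject may have its own error distribution $F_i$. Let $\vartheta$ be the fractional part of $n/(\kappa+1)$, and put

$$\Delta=\frac{(\kappa+1)^2\vartheta(1-\vartheta)}{\kappa n^2}\le\frac{1+K}{n^2}.$$

**Theorem 2.** *In this model, with the infimum taken over all estimators $T$,*

$$\lim_{C\to\infty}\liminf_{N\to\infty}\ \inf_T\ \sup_{\beta,\ F_1,\dots,F_N\in\mathcal P(C)}E\min\left\{C,\ \frac{N\mathcal I_*}{\tau(1-\tau)}(T-\beta)^2\right\}\ \ge\ L-K(\lambda-1)\Delta.$$

The right side equals $L$ when $n/(\kappa+1)$ is an integer, and it is always at least $L\{1-(1+K)/n^2\}$. The estimator may know $\gamma$ and $\kappa$, use the magnitudes of the residuals, and attempt to estimate the densities. In the integer case, none of this improves on the guarantee obtained by replacing $\gamma$ with $\rho^*$. The derivative-weighted combination has the same guarantee and does not require $\kappa$.

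## 4. The number of estimating functions

We now compare variances directly. Let the $X_i$ be identically distributed, and let $\Lambda=\Lambda(X)$ range over all measurable diagonal matrices with diagonal entries in $[1,\kappa]$. Each such $\Lambda$ arises under (1) by rescaling the coordinates of a fixed error vector. The *guaranteed information* of a prespecified system is

$$G(A)=\inf_\Lambda\min_{|b|=1}b^{\mathrm T}\mathcal I_Ab.$$

Thus $\tau(1-\tau)/\{NG(A)\}$ is the worst-case asymptotic variance of a normalized linear combination of the coefficients. We call $G(A)/G(A_0)$ the *guaranteed gain*.

Let $G_p(d)$ be the supremum of $G(A)$ over prespecified systems of size at most $d$. Let $G_*$ be defined like $G(A)$, with $\mathcal I_*$ in place of $\mathcal I_A$. Formula (2) grants each system its optimal combination under the true densities, so upper bounds on $G_p(d)$ also apply to every other linear combination of its functions.

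### 4.1. Normal covariates

Suppose that the $p$ columns of $X$ are independent copies of

$$u=\xi\cos\alpha+\zeta1_n\sin\alpha,\qquad 0<\alpha<\pi/2, \tag{4}$$

where $\xi\sim N\{0,nP_w/(n-1)\}$ and $\zeta\sim N(0,1)$ are independent. This covers every nonsingular exchangeable normal covariate with mean zero and unit variance. The within-subject share of its variance is $\cos^2\alpha$. There is no intercept.

For $\mathbb R^n$-valued functions write $\|v\|^2=E(v^{\mathrm T}R^{-1}v)$. Let $\mathcal C$ be the set of functions $v(u)=\Lambda(u)u$, with $\Lambda(u)$ diagonal and its diagonal entries in $[1,\kappa]$. Let $\Pi_r$ project each coordinate in $L^2$ onto the polynomials in $u$ of degree at most $r$. Define

$$g_r=\min_{v\in\mathcal C}\|\Pi_rv\|^2,\qquad g_\infty=\min_{v\in\mathcal C}\|v\|^2.$$

These constants do not depend on $p$. Since $Xb$ is distributed as $u$ when $|b|=1$, pointwise minimization gives $G_*=g_\infty$.

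The constant $g_1$ can be computed explicitly. Define $\phi_\rho\in[0,\alpha)$ by

$$\tan(\alpha-\phi_\rho)=\frac{1-\rho}{1+(n-1)\rho}\tan\alpha,$$

and put

$$m(\phi)=\cos\phi-\frac{\kappa-1}{\pi}(\sin\phi-\phi\cos\phi),\qquad q(\phi)=\lambda_w\cos^2(\alpha-\phi)+\lambda_b\sin^2(\alpha-\phi).$$

Write $m_+=\max(m,0)$.

**Theorem 3.** *Under (1) and (4), the following hold for every $p$.*

*(a) $G(A_\rho)=n\,m_+(\phi_\rho)^2/q(\phi_\rho)$.*

*(b) There is a working correlation $\rho^\circ\in(0,\gamma)$ such that*

$$G(A_{\rho^\circ})=n\max_{0\le\phi\le\alpha}\frac{m_+(\phi)^2}{q(\phi)}=g_1>\max\{G(A_0),G(A_\gamma)\}.$$

*(c) As $\gamma\to1$ with $n,\kappa,\alpha$ fixed, $g_\infty/G(A_0)$ is at least a constant multiple of $(1-\gamma)^{-1}$, whereas $g_1/G(A_0)$ stays bounded if and only if*

$$\tan\alpha-\alpha\ge\frac{\pi}{\kappa-1}. \tag{5}$$

**Theorem 4.** *Assume (1) and (4), and let $r$ be a positive odd integer.*

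*(a) For all $p$ and $d$,*

$$G_p(d)^{1/2}\le g_r^{1/2}+\kappa\left(\frac n{1-\gamma}\right)^{1/2}\left\{\frac{(2r+3)!!\,d}{p^{r+2}}\right\}^{1/4}.$$

*Conversely, $G_p(d)\ge g_r$ if $d\ge n\binom{np+r}{r}$. Hence, as $p\to\infty$ with $n,\gamma,\kappa,\alpha$ fixed,*

$$G_p(d)\to\begin{cases}g_1&\text{if } p\le d=o(p^3),\\[2pt] g_r&\text{if } d/p^r\to\infty\text{ and } d=o(p^{r+2}).\end{cases}$$

*(b) $g_1<g_3$, $g_r<g_\infty$, and $g_r\uparrow g_\infty$ as $r\to\infty$.*

*(c) For each $\varepsilon>0$ there is $\alpha_0<\pi/2$, depending only on $n,\kappa,r,\varepsilon$, such that $g_r\le(1+\varepsilon)G(A_0)$ for all $\alpha\in(\alpha_0,\pi/2)$ and all $\gamma\in(0,1)$.*

Theorems 3 and 4 show that, in this design, the first improvement on $A_\gamma$ is again to shrink the working correlation. After that, further basis matrices, or even all squares and pairwise products of the covariates, add nothing to the guarantee in the limit. By part (c) of both theorems, for any polynomial budget there are designs in which the limiting guaranteed gain is arbitrarily close to one, while the gain with known densities is arbitrarily large.

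### 4.2. A design with two covariates

There is no gap of this kind when $p=1$. If $v^*(X)$ minimizes $v^{\mathrm T}R^{-1}v$ over the convex set of vectors $v=\Lambda X$, then $v^{*\mathrm T}R^{-1}v\ge v^{*\mathrm T}R^{-1}v^*$ on that set. Hence $G(R^{-1}v^*)=G_*$. Two covariates are already enough to produce a gap.

**Theorem 5.** *Assume (1) with $n=p=2$, and fix $\kappa>1$ and $d\ge2$. Let the rows of $X$ be $(\cos(\omega\pm\theta),\sin(\omega\pm\theta))$, where $\omega$ is uniform on $[0,2\pi)$, $0<\theta<\pi/2$, and*

$$\tan\theta<\frac{\kappa-1}{2(\kappa+1)(d+1)}.$$

*There is $c(\theta)>0$ such that, for all $\gamma\in(0,1)$,*

$$G_2(d)\le\frac{\kappa^2}{1+\gamma}\le\kappa^2G(A_0),\qquad G_*\ge\frac{c(\theta)}{1-\gamma}.$$

Since $\kappa$ may be arbitrarily close to one, slight heteroscedasticity can remove almost all of the guaranteed gain of every prespecified system of a given size.

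## 5. Numerical illustration

Table 1 evaluates the results of Section 3 for $n=10$. Both values of $\kappa$ make $n/(\kappa+1)$ an integer, so $L$ is the exact worst-case factor.

The column $L_0=(\kappa\lambda+1)^2/(4\kappa\lambda)$ is a loss that the independence working model can incur. To obtain it, take $p=1$ and mix subjects having $P_bX=0$ and $\Lambda=\kappa I_n$ with subjects having $P_wX=0$ and $\Lambda=I_n$, so that the two groups contribute equally to $E(X^{\mathrm T}\Lambda X)$.

**Table 1.** The working correlation $\rho^*$ and variance factors relative to known densities, for $n=10$.

| $\kappa$ | $\gamma$ | $\rho^*$ | $L$ | $L_0$ | Condition (3) holds |
|---|---|---|---|---|---|
| 1.5 | 0.2 | 0.179 | 1.15 | 1.86 | No |
| 1.5 | 0.5 | 0.407 | 1.46 | 4.64 | No |
| 1.5 | 0.8 | 0.596 | 2.71 | 15.88 | No |
| 4 | 0.2 | 0.078 | 2.97 | 4.02 | No |
| 4 | 0.5 | 0.122 | 7.19 | 11.51 | Yes |
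| 4 | 0.8 | 0.143 | 24.06 | 41.50 | Yes |

In the last two rows the worst-case factor of the true correlation is infinite.

For design (4) with $\kappa=4$, condition (5) holds when at most about 17% of the covariate variance is within subjects. At 10%, the gain $g_1/G(A_0)$ is below 1.45 for every $n$ and $\gamma$. In the same design with $n=10$, $G(A_\gamma)=0$ for $\gamma\ge0.74$.

## 6. Discussion

Under (1), the between- and within-subject functions are hard to improve in the worst case, but the weights that combine them can be improved. One can shrink the working correlation, which needs a value of $\kappa$, or use the derivative-weighted combination, which needs an estimate of $D_A$. The latter meets the guarantees of Theorems 1 and 3 simultaneously.

Theorem 2 allows the densities to vary freely among subjects, and Theorems 4 and 5 concern prespecified systems. They do not exclude gains from density weights estimated under a smooth or parametric model. The limit in Theorem 4 lets $p$ grow after the asymptotic covariance has been formed, and its error term decreases slowly. We have not found the exact constant in Theorem 2 when $n/(\kappa+1)$ is not an integer. The analogue of Theorem 3 for the slopes of a model with an intercept also remains open.

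## Appendix

### Proof of Theorem 1

We prove the general statement. It contains the first because $R+K\lambda_bI_n$ is proportional to $R(\rho^*)$.

Dividing every $R_i$ by $\lambda_w$ multiplies both information matrices by the same constant. We may therefore assume that the eigenvalues of $R$ lie in $[1,\lambda]$ and that $A=WX$ with $W=(R+K\lambda I)^{-1}$. Put $s=(\kappa+1)/2$, so that $s^2=\kappa(1+K)$. For vectors $u$ and $v$, let

$$\Psi=2sL\,u^{\mathrm T}Wv-v^{\mathrm T}R^{-1}v-s^2L\,u^{\mathrm T}WRWu-(v-u)^{\mathrm T}(\kappa u-v).$$

Let $u_j,v_j$ be coordinates in an orthonormal eigenbasis of $R$, with eigenvalues $\ell_j$. Since $L=1+K\lambda$, the $j$th coordinate contributes

$$\frac{\ell_j-1}{\ell_j}v_j^2-\frac{2s(\ell_j-1)}{\ell_j+K\lambda}u_jv_j+\left\{\kappa-\frac{s^2L\ell_j}{(\ell_j+K\lambda)^2}\right\}u_j^2.$$

Completing the square gives

$$\Psi=\sum_j\left\{\frac{\ell_j-1}{\ell_j}\left(v_j-\frac{s\ell_ju_j}{\ell_j+K\lambda}\right)^2+\frac{\kappa K(\lambda-\ell_j)}{\ell_j+K\lambda}u_j^2\right\}\ge0.$$

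Take $u=Xb$ and $v=\Lambda u$. Then $(v-u)^{\mathrm T}(\kappa u-v)=u^{\mathrm T}(\Lambda-I)(\kappa I-\Lambda)u\ge0$. Averaging over subjects, for every $b$, yields

$$sL(D_A+D_A^{\mathrm T})\succeq\mathcal I_*+s^2LM_A.$$

Expanding $(D_A-sM_A)^{\mathrm T}M_A^{-1}(D_A-sM_A)\succeq0$, we conclude that

$$\mathcal I_A\succeq s(D_A+D_A^{\mathrm T})-s^2M_A\succeq L^{-1}\mathcal I_*.\qquad\square$$

### Proof of Theorem 2

We draw the densities at random in such a way that the data contain only the information associated with their mean.

*Step 1. The densities at the quantile.* Choose a count from $\{\lfloor n/(\kappa+1)\rfloor,\lceil n/(\kappa+1)\rceil\}$ with mean $n/(\kappa+1)$. Set $f_k=\kappa$ on a uniformly chosen set of that many indices, and $f_k=1$ elsewhere. With $\bar f=n^{-1}\sum_kf_k$,

$$Ef_k=\mu:=\frac{2\kappa}{\kappa+1},\qquad\operatorname{var}(f_k)=K\mu^2,\qquad\operatorname{var}(\bar f)=K\mu^2\Delta.$$

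Consequently

$$j:=\frac{E(f^{\mathrm T}R^{-1}f)}{\tau(1-\tau)}=\frac{n\mu^2}{\tau(1-\tau)}\left\{\frac{1+K\Delta}{\lambda_b}+\frac{K(1-\Delta)}{\lambda_w}\right\}=i_0\{L-K(\lambda-1)\Delta\}, \tag{A.1}$$

where $i_0=n\mu^2/\{\tau(1-\tau)\lambda_b\}$.

*Step 2. The signs.* Let $Z$ have the beta distribution with parameters $a\tau$ and $a(1-\tau)$, where $a=(1-\gamma)/\gamma$. For $s\in\{0,1\}^n$, with $|s|=\sum_ks_k$, define

$$\pi(s)=E\{Z^{|s|}(1-Z)^{n-|s|}\},\qquad \nu(s_{-k})=\frac{E\{Z(1-Z)\prod_{l\ne k}Z^{s_l}(1-Z)^{1-s_l}\}}{\tau(1-\tau)(1-\gamma)}.$$

Both are probability distributions. Under $\pi$, every pattern has positive probability, each $s_k$ has mean $\tau$, and the covariance matrix is $\tau(1-\tau)R$. We have

$$(2s_k-1)Z(1-Z)=Z^{s_k}(1-Z)^{1-s_k}(s_k-Z),\qquad E(Z\mid s)=\frac{a\tau+|s|}{a+n}.$$

Together with $a/(a+n)=(1-\gamma)/\lambda_b$, these identities give

$$\sum_k(2s_k-1)\nu(s_{-k})=\pi(s)\frac{|s|-nE(Z\mid s)}{\tau(1-\tau)(1-\gamma)}=\pi(s)\frac{|s|-n\tau}{\tau(1-\tau)\lambda_b}. \tag{A.2}$$

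*Step 3. The responses.* Fix the following continuously differentiable functions:

- densities $h_1$ and $h_0$ supported in $[-3,-2]$ and $[2,3]$, respectively;
- an even function $\chi\ge0$ supported in $[-3,3]$ and equal to 1 on $[-2,2]$;
- an even function $\psi$ supported in $[-1,1]$, with $\psi(0)=1$, $\int\psi=0$ and $-1/\kappa\le\psi\le1$.

Put $c_0=\int_0^\infty\chi$. For $0<\eta<1/2$ and $|\beta|\le\eta$, let

$$e_k(t)=\mu\chi(t/\eta)+(f_k-\mu)\psi\{(t-\beta)/\eta\}.$$

Wherever the second term is nonzero, the first equals $\mu$. Hence $e_k\ge0$ and $e_k(\beta)=f_k$. The integrals of $e_k$ below and above $\beta$ are $\mu(c_0\eta+\beta)$ and $\mu(c_0\eta-\beta)$. Define

$$p_{\beta,f}(y)=\sum_sa_s(\beta)\prod_kh_{s_k}(y_k)+\sum_ke_k(y_k)\sum_{s_{-k}}\nu(s_{-k})\prod_{l\ne k}h_{s_l}(y_l),$$

where

$$a_s(\beta)=\pi(s)-\mu\sum_k\nu(s_{-k})\{c_0\eta+(2s_k-1)\beta\}.$$

For small $\eta$, all $a_s(\beta)$ are positive. By construction, $p_{\beta,f}$ gives mass exactly $\pi(s)$ to the event that $I(y_k\le\beta)=s_k$ for all $k$. It is therefore a probability density, and its $k$th marginal density at $\beta$ is $f_k$. The marginal densities and their derivatives are bounded by some $C(\eta)$, uniformly in $\beta$ and $f$. Thus the distribution of $y-\beta1_n$ belongs to $\mathcal P(C(\eta))$.

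*Step 4. The information in the mixture.* Draw $f$ independently for each subject. The responses are then independent with common density $\bar p_\beta=E_fp_{\beta,f}$.

Since $E_fe_k(t)=\mu\chi(t/\eta)$, this density depends on $\beta$ only through the positive affine weights $a_s(\beta)$. The products that these weights multiply have supports disjoint from each other and from the remaining terms. The family is therefore differentiable in quadratic mean at zero, with Fisher information $i_\eta=\sum_sa_s'(0)^2/a_s(0)$. By (A.2), as $\eta\to0$,

$$i_\eta\to\frac{\mu^2\operatorname{var}_\pi(|s|)}{\{\tau(1-\tau)\lambda_b\}^2}=i_0.$$

We use the local asymptotic minimax theorem (van der Vaart, 1998, Theorem 8.11). For a family that is differentiable in quadratic mean at zero with information $i_\eta>0$, any estimator sequence, and any symmetric loss $\ell\ge0$ that is nondecreasing on $[0,\infty)$, it gives

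$$\liminf_N\sup_{|\beta|\le\eta}E\ell\{\sqrt N(T-\beta)\}\ge E\ell(Y/\sqrt{i_\eta}),\qquad Y\sim N(0,1).$$

Take $\ell(t)=\min(B,j't^2)$ with $B>0$ and $0<j'<j$. By the law of large numbers, $\mathcal I_*/\{\tau(1-\tau)\}\ge j'$ with probability tending to one, and this probability does not depend on $\beta$. A supremum over the subjects' vectors $f$ is at least their average. For $C\ge\max\{B,C(\eta)\}$, the lower limit in the theorem is thus at least $E\min(B,j'Y^2/i_\eta)$. Let $B\to\infty$, $j'\to j$ and $\eta\to0$, and apply (A.1). $\square$

### Proofs of Theorems 3 and 4

We use the inner product $\langle v,v'\rangle=E(v^{\mathrm T}R^{-1}v')$. If $\Pi_A$ is the orthogonal projection onto the span of the columns of $RA$, then (2) becomes

$$b^{\mathrm T}\mathcal I_Ab=\|\Pi_A(\Lambda Xb)\|^2. \tag{A.3}$$

The projections $\Pi_r$ are also orthogonal for this inner product, because multiplication by $R^{-1}$ preserves polynomial degree. The set $\mathcal C$ is closed, bounded and convex, and hence weakly compact. The minima defining $g_r$ and $g_\infty$ therefore exist.

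**Proof of Theorem 3.** (a) Let $w(\phi)=\xi\cos(\alpha-\phi)+\zeta1_n\sin(\alpha-\phi)$, and take $\phi=\phi_\rho$. Rescale $A_\rho$ so that $A_\rho b=w(\phi)$ when $u=Xb$ and $|b|=1$. Then $M_{A_\rho}=nq(\phi)I_p$.

The variables $u_k$ and $w_k(\phi)$ are standard normal with correlation $\cos\phi$. In suitable polar coordinates for $(\xi_k,\zeta)$,

$$u_k=\varrho\sin t,\qquad w_k(\phi)=\varrho\sin(t-\phi), \tag{A.4}$$

where $t$ is uniform and independent of $\varrho$, and $E\varrho^2=2$. Their product is negative exactly when $t\in(0,\phi)$ modulo $\pi$. Its negative part has expectation

$$\frac2\pi\int_0^\phi\sin t\sin(\phi-t)\,dt=\frac{\sin\phi-\phi\cos\phi}\pi.$$

For any random $f_k\in[1,\kappa]$ it follows that

$$E\{f_ku_kw_k(\phi)\}\ge m(\phi), \tag{A.5}$$

with equality if and only if $f_k=1+(\kappa-1)I\{u_kw_k(\phi)<0\}$ almost surely. Thus $b^{\mathrm T}D_{A_\rho}b\ge nm(\phi)$, so that $|D_{A_\rho}b|\ge nm_+(\phi)$ and $G(A_\rho)\ge nm_+(\phi)^2/q(\phi)$.

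For the reverse inequality, let $b$ be the first coordinate vector and use the equality case of (A.5). If $m(\phi)<0$, first reduce $\kappa$ to the value at which $m(\phi)=0$. The other columns of $X$ have mean zero and are independent of $\Lambda Xb$. Hence $D_{A_\rho}b=nm_+(\phi)b$, which proves (a).

(b) We use an elementary fact. For $(a_1,a_2)\ne0$, the function

$$\phi\mapsto\frac{\{a_1\cos(\alpha-\phi)+a_2\sin(\alpha-\phi)\}^2}{q(\phi)} \tag{A.6}$$

equals $a_1^2/\lambda_w+a_2^2/\lambda_b$ times the squared cosine of an angle whose derivative in $\phi$ never vanishes. It is therefore stationary only at its zeros and at its maxima, where it equals $a_1^2/\lambda_w+a_2^2/\lambda_b$.

Now write

$$\frac{m_+(\phi)^2}{q(\phi)}=\frac{\cos^2\phi}{q(\phi)}\left\{1-\frac{\kappa-1}\pi(\tan\phi-\phi)\right\}_+^2.$$

The first factor is (A.6) with $(a_1,a_2)=(\cos\alpha,\sin\alpha)$. It has positive derivative at zero and is maximal at $\phi_\gamma$. The second factor is nonincreasing and has zero derivative at zero. Its derivative is negative at every $\phi>0$ where the factor is positive. Every maximizer $\phi^\circ$ of the product on $[0,\alpha]$ thus lies in $(0,\phi_\gamma)$ and has $m(\phi^\circ)>0$. Fix one, and define $\rho^\circ$ by $\phi_{\rho^\circ}=\phi^\circ$.

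It remains to identify the maximum with $g_1$. For $v\in\mathcal C$, (A.5) and the Cauchy–Schwarz inequality give

$$nm(\phi^\circ)\le E\{w(\phi^\circ)^{\mathrm T}v\}=\langle Rw(\phi^\circ),\Pi_1v\rangle\le\{nq(\phi^\circ)\}^{1/2}\|\Pi_1v\|. \tag{A.7}$$

Hence $g_1\ge nm(\phi^\circ)^2/q(\phi^\circ)$.

Let $v^\circ\in\mathcal C$ be the equality case of (A.5) at $\phi^\circ$. Each $v_k^\circ$ is the same odd function of $(\xi_k,\zeta)$. By normality, $\Pi_1v^\circ=a_1\xi+a_2\zeta1_n$ for some $a_1,a_2$. The function

$$h(\phi)=E\{v_k^\circ w_k(\phi)\}=a_1\cos(\alpha-\phi)+a_2\sin(\alpha-\phi)$$

satisfies $h\ge m$ on $[0,\alpha]$, with equality at the interior point $\phi^\circ$. So $h'(\phi^\circ)=m'(\phi^\circ)$, and $h^2/q$ is stationary and positive at $\phi^\circ$. By the fact about (A.6),

$$\frac{nm(\phi^\circ)^2}{q(\phi^\circ)}=n\left(\frac{a_1^2}{\lambda_w}+\frac{a_2^2}{\lambda_b}\right)=\|\Pi_1v^\circ\|^2\ge g_1.$$

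(c) The value $G(A_0)=n/q(0)$ lies in $[1,n/\sin^2\alpha]$ for all $\gamma$. For $v=\Lambda u$,

$$v^{\mathrm T}R^{-1}v\ge\frac{(v_1-v_2)^2}{2(1-\gamma)}\ge\frac{(u_1-u_2)^2I(u_1u_2<0)}{2(1-\gamma)}. \tag{A.8}$$

The last numerator has positive expectation, which proves the assertion about $g_\infty$.

Condition (5) is equivalent to $m(\alpha)\le0$. If it fails, then $g_1\ge nm(\alpha)^2/(1-\gamma)\to\infty$. If it holds, then $m_+(\phi)\le(\alpha-\phi)\max_{[0,\alpha]}|m'|$ and $q(\phi)\ge\sin^2(\alpha-\phi)$. In that case $g_1$ is bounded uniformly in $\gamma$. $\square$

**Proof of Theorem 4.** (a) Let $v\in\mathcal C$ attain $g_r$. Its odd part $\{v(u)-v(-u)\}/2$ also lies in $\mathcal C$, and taking the odd part cannot increase $\|\Pi_rv\|$. We may therefore assume that $v$ is odd. The Hermite expansion of $z=v-\Pi_rv$ then has components $z_j$ only in degrees $j\ge r+2$, and

$$\|z\|^2\le\|v\|^2\le\frac{n\kappa^2}{1-\gamma}.$$

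For a unit vector $b$ let $Z_b=z(Xb)$. Mehler's formula for correlated normal vectors gives

$$|\langle Z_b,Z_{b'}\rangle|=\Big|\sum_{j\ge r+2}(b^{\mathrm T}b')^j\|z_j\|^2\Big|\le|b^{\mathrm T}b'|^{r+2}\|z\|^2.$$

If $b$ and $b'$ are independent and uniform on the unit sphere, then

$$E(b^{\mathrm T}b')^{2r+4}=\frac{(2r+3)!!}{p(p+2)\cdots(p+2r+2)}\le\frac{(2r+3)!!}{p^{r+2}}.$$

Let $A$ be prespecified with size at most $d$, and let $H=E_b(Z_b\otimes Z_b)$. The squared Hilbert–Schmidt norm of $\Pi_A$ is at most $d$, and that of $H$ is $E_{b,b'}\langle Z_b,Z_{b'}\rangle^2$. By the Cauchy–Schwarz inequality,

$$E_b\|\Pi_AZ_b\|^2=\operatorname{tr}(\Pi_AH)\le\|z\|^2\left\{\frac{(2r+3)!!\,d}{p^{r+2}}\right\}^{1/2}.$$

Choose $b$ for which $\|\Pi_AZ_b\|^2$ is at most this bound, and choose the densities so that $\Lambda(X)Xb=v(Xb)$. By (A.3),

$$G(A)^{1/2}\le\|\Pi_Av(Xb)\|\le\|\Pi_rv\|+\|\Pi_AZ_b\|.$$

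This proves the upper bound.

For the converse, let the columns of $A$ be a basis of the $\mathbb R^n$-valued polynomials of degree at most $r$ in the entries of $X$. There are $n\binom{np+r}r$ of them. Fix $\Lambda$ and a unit vector $b$, and put $u=Xb$. The function $v(u)=E(\Lambda\mid u)u$ belongs to $\mathcal C$, and the projection of $\Lambda Xb$ onto the polynomials in $u$ of degree at most $r$ is $\Pi_rv$. These polynomials lie in the range of $\Pi_A$, so $b^{\mathrm T}\mathcal I_Ab\ge g_r$. The stated limits follow, using Theorem 3(b) when $r=1$.

(b) Suppose that $g_3=g_1$, and let $v$ attain $g_3$. Then $g_1\le\|\Pi_1v\|^2\le\|\Pi_3v\|^2=g_1$. Thus $\Pi_3v=\Pi_1v$, and equality holds throughout (A.7). The equality case of (A.5) forces $v=v^\circ$.

Use the coordinates (A.4) with $k=1$ and $\phi=\phi^\circ$. The cubic polynomial $\varrho^3\sin3t$ is orthogonal to all affine functions of $u$. It must therefore be orthogonal to $v_1^\circ$. However, $E\varrho^4=8$, and so

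$$E(v_1^\circ\varrho^3\sin3t)=\frac{8(\kappa-1)}\pi\int_0^{\phi^\circ}\sin t\sin3t\,dt=\frac{8(\kappa-1)}\pi\sin^3\phi^\circ\cos\phi^\circ>0.$$

This contradiction proves that $g_1<g_3$.

Next suppose that $g_r=g_\infty$, and let $v=\Lambda(u)u$ attain $g_\infty$. Then $\|\Pi_rv\|\ge\|v\|$, so $v$ is a polynomial. Since $|v_k|\le\kappa|u_k|$, the ratio $v_k/u_k$ is a bounded polynomial, and hence a constant $f_k$.

On the other hand, $v$ minimizes $v^{\mathrm T}R^{-1}v$ pointwise almost surely. This requires $f_k=1$ where $u_k(R^{-1}\Lambda u)_k>0$, and $f_k=\kappa$ where this quantity is negative. Both events have positive probability, because $u$ is nonsingular normal and the off-diagonal entries of $R^{-1}$ are nonzero. This contradiction proves that $g_r<g_\infty$.

Finally, let $v^{(r)}$ attain $g_r$, and let $v\in\mathcal C$ be the weak limit of a subsequence. The sequence $g_r$ is nondecreasing. For fixed $j$ and $r\ge j$ we have $\|\Pi_jv^{(r)}\|^2\le g_r$, and so $\|\Pi_jv\|^2\le\lim_rg_r$. Letting $j\to\infty$ gives $g_\infty\le\|v\|^2\le\lim_rg_r\le g_\infty$.

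(c) Choose $c\in(1,\kappa)$ with $c^2\le1+\varepsilon$. Let $Q_1,\dots,Q_J$ be a basis in $L^2$ of the polynomials of degree at most $r$ in $(\xi,\zeta)$. For every $\alpha$ these span the polynomials of degree at most $r$ in $u$. Let $B$ be the event $|\xi|^2+\zeta^2\le1$, and set

$$f_k=c+\zeta I(B)\sum_jt_{kj}Q_j.$$

The requirement $E(f_ku_kQ_l)=c\sin\alpha\,E(\zeta Q_l)$ for all $l$ is the linear system

$$\sum_jt_{kj}E\{\zeta u_kQ_jQ_lI(B)\}=-c\cos\alpha\,E(\xi_kQ_l).$$

As $\alpha\to\pi/2$, its matrix tends to the positive definite matrix with entries $E\{\zeta^2Q_jQ_lI(B)\}$, and its right side tends to zero. For $\alpha$ close to $\pi/2$ it therefore has a solution, and this solution tends to zero. The functions $\zeta Q_jI(B)$ are bounded, so eventually $f_k\in[1,\kappa]$ for all $k$. None of these choices involves $\gamma$.

For $v_k=f_ku_k$ we obtain $\Pi_rv=c\zeta1_n\sin\alpha$. Hence $g_r\le c^2n/\lambda_b\le c^2n/q(0)=c^2G(A_0)$. $\square$

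### Proof of Theorem 5

For $b=(\cos t,\sin t)^{\mathrm T}$, let $u=Xb$ and $v=\Lambda u$. Then $E|u|^2=1$, and

$$|u_1|+|u_2|\ge2\cos\theta\,|\cos(\omega-t)|,\qquad|u_1-u_2|\le2\sin\theta. \tag{A.9}$$

Fix a prespecified system $A$ of size at most $d$. Let $\mathcal H$ consist of the differences $a_1-a_2$, where $(a_1,a_2)^{\mathrm T}$ ranges over the span of its columns. Thus $\dim\mathcal H\le d$. We claim that there are $t$ and $\Lambda$ such that

$$E\{h(v_1-v_2)\}=0\quad\text{for all }h\in\mathcal H. \tag{A.10}$$

Suppose not. For each $t$, as $\Lambda$ varies, the functionals in (A.10) form a convex subset of the dual of $\mathcal H$ that omits zero. By separation, there is $h_t\in\mathcal H$ with $E|h_t|=1$ and $E\{h_t(v_1-v_2)\}\ge0$ for all $\Lambda$. Minimizing over $\Lambda$ gives

$$(\kappa+1)E\{h_t(u_1-u_2)\}\ge(\kappa-1)E\{|h_t|(|u_1|+|u_2|)\}.$$

By (A.9) and the condition on $\theta$,

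$$E\{|h_t|\,|\cos(\omega-t)|\}<\frac1{2(d+1)}.$$

Take $t_j=j\pi/(d+1)$ for $j=0,\dots,d$, and let $B_j$ be the event $|\cos(\omega-t_j)|<\sin\{\pi/(2d+2)\}$. These events are disjoint. Since $\sin\{\pi/(2d+2)\}\ge1/(d+1)$, Markov's inequality gives $E\{|h_{t_j}|I(B_j^c)\}<1/2$. For coefficients $c_j$ that are not all zero, integration over each $B_j$ then yields

$$E\Big|\sum_jc_jh_{t_j}\Big|\ge\sum_j|c_j|\big[E\{|h_{t_j}|I(B_j)\}-E\{|h_{t_j}|I(B_j^c)\}\big]>0.$$

So $\mathcal H$ contains $d+1$ linearly independent functions. This is impossible, and the claim follows.

For $t$ and $\Lambda$ satisfying (A.10), $P_wv$ is orthogonal to the columns of $RA$. By (A.3),

$$G(A)\le\|P_bv\|^2\le\frac{E|v|^2}{1+\gamma}\le\frac{\kappa^2}{1+\gamma}.$$

For the independence working model, $D_{A_0}$ is symmetric with $D_{A_0}\succeq I_2$, and $M_{A_0}\preceq(1+\gamma)I_2$. Hence $G(A_0)\ge1/(1+\gamma)$.

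Finally, (A.8) gives $G_*\ge c(\theta)/(1-\gamma)$ with $c(\theta)=E\{(u_1-u_2)^2I(u_1u_2<0)\}/2$. This constant is positive, and by rotational symmetry it does not depend on $t$. $\square$
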